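\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{latexsym}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\quad$\Box$\medskip}
\newcommand{\dist}{\operatorname{dist}}


\begin{document}

\title{The logarithmic error of cost penalization in topological optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In planar Dirichlet shape optimization, over domains with at most $k$ holes and perimeter
at most $L$, we replace the boundary condition by the term
$\epsilon^{-1}\int_{\partial\Omega}\Phi(|y|)\,d\sigma$ in the cost. Here $\Phi$ is any
continuous nondecreasing penalty bounded from below by a power near zero. Suppose that the
original problem has a smooth solution, with perimeter less than $L$ and nonzero adjoint flux.
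We prove that the error in the optimal value eventually exceeds every multiple of
$1/\log(1/\epsilon)$, whatever $\Phi$ is, and that it tends to zero if and only if $\Phi$ grows
faster than all exponentials. For such $\Phi$, and under a uniqueness hypothesis, we find the
leading term of the error, including its constant. It follows that the almost optimal domains
of the penalized problem have exactly $k$ holes, regardless of the topology of the true solution.
Explicit examples are given.

\textbf{Keywords: shape optimization; cost penalization; lower bounds; spurious holes;
harmonic measure}
\end{abstract}

\section{Introduction}

Fixed domain methods turn a problem with unknown geometry into an optimal control problem on
a given set. They are attractive because the topology does not have to be known in advance.
In exchange, the boundary condition holds only approximately, and one needs to know how this
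affects the optimal value and the optimal domain.

We answer this question for the penalization of the cost in the following problem $(\mathcal{P})$:
\begin{gather}
V=\inf_{\Omega\in\mathcal{O}_{k,L}} J(y_\Omega),\qquad J(y)=\int_E j(x,y(x))\,dx,\label{1.1}\\
-\Delta y_\Omega=f\ \hbox{ in }\Omega,\label{1.2}\\
y_\Omega=0\ \hbox{ on }\partial\Omega.\label{1.3}
\end{gather}
The bounded domains $E\subset\subset D\subset\mathbb{R}^2$ are fixed, $E$ is Lipschitz and
$f\in L^2(D)$. The family $\mathcal{O}_{k,L}$, assumed nonempty, consists of the $\mathcal{C}^2$
domains $E\subset\subset\Omega\subset\subset D$ with at most $k$ holes and with perimeter
$|\partial\Omega|\le L$. The Carath\'eodory function $j$ is bounded from below and of class
$\mathcal{C}^1$ in its second argument, and $j$, $\partial_2 j$ are bounded on bounded sets.

The method, introduced by Tiba \cite{T} and developed by Murea and Tiba \cite{MT1}, drops
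(\ref{1.3}) and adds $\epsilon^{-1}\int_{\partial\Omega}y^2d\sigma$ to the cost. Its basic
approximation property \cite[Prop.~3.1]{MT1} is that minimizing sequences violate (\ref{1.3}) by
$O(\epsilon^{1/2})$ in $L^2(\partial\Omega)$. There are analogous results for boundary
observation \cite{MT2} and for Neumann conditions \cite{MT3}. In the Neumann case, an error of
order $\epsilon^{1/4}$ for the state is deduced in \cite[Prop.~3.2]{MT3}, under uniform
$\mathcal{C}^2$ bounds on the geometry.

One may hope that a power of $\epsilon$ also bounds the error in $(\mathcal{P})$, at least after
replacing $y^2$ by a stronger penalty $\Phi(|y|)$. We show that no $\Phi$ achieves this.
Let $V_\epsilon\le V$ be the penalized optimal value, defined in Section 3. Assume that
$(\mathcal{P})$ has a smooth solution $\Omega^*$, with $k^*$ holes and perimeter less than $L$,
whose adjoint state satisfies $\partial_n p\not\equiv0$. Then
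\begin{equation}\label{1.4}
(V-V_\epsilon)\log(1/\epsilon)\to\infty\quad\hbox{as }\epsilon\to0,
\end{equation}
and $V_\epsilon\to V$ if and only if $t^{-1}\log\Phi(t)\to\infty$ as $t\to\infty$. For such
$\Phi$, if $\Omega^*$ is also unique in the sense of (H2) below, we obtain
\begin{gather}
V-V_\epsilon=(\Lambda+o(1))\,\rho(\epsilon),\qquad
\rho(\epsilon)=\sup_{t\ge1}\frac{t}{\log(\Phi(t)/\epsilon)},\label{1.5}\\
\Lambda=2\pi(k-k^*)\max_{\partial E}|p|
+\int_{\partial\Omega^*}|\partial_np|\log^+\frac{|\partial_np|}{\lambda}\,d\sigma,\label{1.6}
\end{gather}
where $\lambda>0$ is determined by
$\int_{\partial\Omega^*}\max\{1,|\partial_np|/\lambda\}\,d\sigma=L$.
The first term of $\Lambda$ comes from the holes that $\Omega^*$ does not use, and the second from
the perimeter that it does not use. The penalized problem uses up both: its almost optimal domains
have exactly $k$ holes and their perimeter tends to $L$.

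The tools come from the theory of harmonic measure. The logarithmic relation between harmonic
measure and length goes back to Lavrentiev \cite{L}. The use of $\log|\nabla G|$ and of the critical
points of the Green function $G$ follows Jones and Wolff \cite{JW}, see also \cite{GM}. Our boundary
deformations are smooth relatives of the non-Smirnov domains of \cite{KL}, \cite{DSS}, and the
idea of obtaining inner functions with small derivative from covering maps is taken from
\cite{AAN}. Oscillating boundaries of bounded perimeter were used by Bucur and Nahon \cite{BN} to
prove instability for Steklov eigenvalues. The logarithmic effect of a small Dirichlet hole is
classical, see \cite{GS}. To our knowledge, (\ref{1.4})--(\ref{1.6}) and their consequence for the
topology are new.

Section 2 contains the potential theory. The penalized problem and a general upper bound for its
error are discussed in Section 3. In Section 4 we prove (\ref{1.4}) and (\ref{1.5}). The examples
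in Section 5 show that any smooth domain can occur as $\Omega^*$, and that the error may remain
logarithmic when the penalized domain is inserted in the original problem.

\section{Preliminaries}

We identify $\mathbb{R}^2$ with $\mathbb{C}$. The unit disk is $\mathbb{D}$, and $\nu$ is the
normalized length on the unit circle $\mathbb{T}$. The Green function is normalized by
$G_\Omega(z,a)=-\log|z-a|+O(1)$ near $a$ and is extended by zero outside $\Omega$. For a bounded
$\mathcal{C}^2$ domain, the harmonic extension of boundary data $\eta$ is
$$
P_\Omega[\eta](a)=\frac1{2\pi}\int_{\partial\Omega}\eta\,|\nabla G_\Omega(\cdot,a)|\,d\sigma .
$$

We use two classical theorems. By B\^ocher's theorem, a nonnegative harmonic function in a disk
punctured at $z$ is the sum of a function harmonic in the whole disk and a nonnegative multiple of
$-\log|\cdot-z|$. By Fatou's theorem, in a smooth bounded domain a nonnegative harmonic function
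has nontangential limits a.e.\ and dominates their harmonic extension, while a harmonic function
whose square has a harmonic majorant equals the harmonic extension of its nontangential limits.

We also need the theorem of \v{S}ver\'ak \cite{S}, see \cite[Ch.~3]{HP}. For an arbitrary bounded
open set $U$, $y_U$ denotes the solution of (\ref{1.2}) in $H^1_0(U)$.

\begin{proposition}\label{p:sverak}
Let $B$ be a disk and let $\Omega_n\subset B$ be open sets such that
$\overline B\setminus\Omega_n$ has at most $k+1$ components. On a subsequence,
$\overline B\setminus\Omega_n$ converges in the Hausdorff metric to a set $\overline B\setminus U'$
with at most $k+1$ components, and $y_{\Omega_n}\to y_{U'}$ in $H^1_0(B)$ for every right-hand side
in $L^2(B)$.
\end{proposition}

All our upper bounds rest on the next estimate. Let $R$ be the diameter of $D$.

\begin{proposition}\label{p:green}
Let $\Omega\subset D$ be a $\mathcal{C}^2$ domain with $N$ holes, $a\in\Omega$ and
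$G=G_\Omega(\cdot,a)$. Then $G$ has $N$ critical points $c_1,\dots,c_N$, counted with multiplicity, and
\begin{equation}\label{2.1}
\kappa=\log|\nabla G|-G+\sum_{i=1}^N G_\Omega(\cdot,c_i)
\end{equation}
is harmonic in $\Omega$ and continuous in $\overline\Omega$. If $w\in\mathcal{C}(\overline\Omega)$
is subharmonic and $\int_{\partial\Omega}e^wd\sigma\le A$, there is a positive harmonic function $H$
such that
\begin{equation}\label{2.2}
e^w\le He^\kappa\ \hbox{ in }\Omega,\qquad H(a)\le \frac{A}{2\pi}.
\end{equation}
Moreover, with $d=\dist(a,\partial\Omega)$,
\begin{equation}\label{2.3}
w(a)\le\log\frac{A}{2\pi R}+(N+1)\log\frac Rd .
\end{equation}
\end{proposition}

\begin{proof}
The function $\partial_zG$ is meromorphic in $\Omega$, with one simple pole. It is continuous up to
the boundary and does not vanish there, by Hopf's lemma. Along $\partial\Omega$ the form
$\partial_zG\,dz$ is purely imaginary, so the argument of $\partial_zG$ changes by $2\pi(N-1)$.
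Hence there are $N$ zeros. The logarithmic singularities in (\ref{2.1}) cancel, and
$e^\kappa=|\nabla G|$ on $\partial\Omega$. Since $e^{w-\kappa}$ is subharmonic,
$H=P_\Omega[e^{w-\kappa}]$ satisfies (\ref{2.2}).

From $B(a,d)\subset\Omega\subset B(a,R)$ we get
$\log(d/|z-a|)\le G(z)\le\log(R/|z-a|)$ in $\Omega$. The first inequality gives
$\kappa(a)\le-\log d+\sum_iG(c_i)$, so it remains to show that $G(c_i)\le\log(R/d)$.
In $B(a,d)$ we can write $e^{-G}=|F|$, where $F$ is holomorphic with exactly one zero, and
$|F|\ge d/R$ on $\partial B(a,d)$. If $G(c)>\log(R/d)$, then $c\in B(a,d)$ and $|F(c)|<d/R$.
By Rouch\'e's theorem, $c$ is a simple zero of $F-F(c)$. Thus $c$ is not critical for $G$.
\end{proof}

For the lower bounds, we shall deform a domain so that a very short part of its boundary carries
a prescribed harmonic measure. We start with a known construction, compare \cite{AAN}.

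\begin{proposition}\label{p:inner}
There are functions $I_n$, holomorphic near $\overline{\mathbb{D}}$, such that, for
$\zeta\in\mathbb{D}$,
\begin{equation}\label{2.4}
|I_n(\zeta)|\le|\zeta|^n,\qquad (1-|\zeta|^2)|I_n'(\zeta)|\le\frac Cn,\qquad
\int_{\mathbb{T}}(1-|I_n|)\,d\nu\le\frac1n .
\end{equation}
\end{proposition}

\begin{proof}
Choose a finite set $X_n\subset\mathbb{D}\setminus\{0\}$ such that $\mathbb{D}\setminus X_n$ contains
no disk of radius $1/n$. Let $F_n:\mathbb{D}\to\mathbb{D}\setminus X_n$ be a universal covering map
with $F_n(0)=0$. Bloch's theorem gives $(1-|\zeta|^2)|F_n'(\zeta)|\le C/n$. A radial limit of a
covering map cannot belong to its image, and the radial limits belong to $X_n$ only on a null set,
by the Riesz uniqueness theorem. Thus $|F_n|=1$ a.e.\ on $\mathbb{T}$. Take
$I_n(\zeta)=F_n(r_n\zeta^n)$, with $r_n<1$ so close to $1$ that the last inequality in (\ref{2.4})
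holds. The other two follow from the Schwarz--Pick lemma.
\end{proof}

\begin{proposition}\label{p:deform}
Let $\Omega$ be a bounded $\mathcal{C}^\infty$ domain with boundary $\Gamma$, and let $\delta>0$. Let
$Q\in\mathcal{C}(\Gamma\times\mathbb{T})$ be real, with $\int_{\mathbb{T}}Q(z,\cdot)\,d\nu=0$ for
all $z$. There exist $\widetilde Q\in\mathcal{C}(\Gamma\times\overline{\mathbb{D}})$ with
$|\widetilde Q-Q|\le\delta$ on $\Gamma\times\mathbb{T}$, continuous maps
$\xi_n:\Gamma\to\overline{\mathbb{D}}$, and smooth embeddings
$\psi_n:\overline\Omega\to\mathbb{C}$, holomorphic in $\Omega$, such that:

(i) the image of $\sigma$ under $z\mapsto(z,\xi_n(z))$ converges weakly to $\sigma\otimes\nu$;

(ii) $\psi_n(z)\to z$ uniformly in $\overline\Omega$;

(iii) $|\psi_n'(z)|-e^{\widetilde Q(z,\xi_n(z))}\to0$ uniformly on $\Gamma$.
\end{proposition}

\begin{proof}
Fix $a\in\Omega$ and put $d(z)=\dist(z,\Gamma)$. Using Fej\'er means in $\xi$, we approximate $Q$ by
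$$
\widetilde Q(z,\xi)=\operatorname{Re}\sum_{l=1}^N q_l(z)\xi^l,\qquad q_l\in\mathcal{C}(\Gamma).
$$
As $\Gamma$ has zero area, rational functions are dense in $\mathcal{C}(\Gamma)$
(Hartogs--Rosenthal). By Runge's theorem, we may therefore take the $q_l$ rational, with no pole in
$\overline\Omega\setminus\{a\}$.

Let $\varphi:\Omega\to\mathbb{D}$ be the Ahlfors map with $\varphi(a)=0$. It is holomorphic and
proper, smooth up to the boundary, and $\varphi'\ne0$ on $\Gamma$, see \cite{B}. In particular
$d\le C(1-|\varphi|)$. Set $\xi_n=I_n\circ\varphi$. By (\ref{2.4}), $|\xi_n|\le|\varphi|^n$ and
$d\,|\xi_n'|\le C/n$.

The image of $\sigma$ under $\varphi$ has a bounded density on $\mathbb{T}$. By (\ref{2.4}), any
weak limit of the measures in (i) is thus carried by $\Gamma\times\mathbb{T}$. For $l\ge1$, $I_n^l$
is bounded by $1$ and has no Fourier coefficients of index less than $n$. Hence
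$\int_\Gamma q\,\xi_n^l\,d\sigma\to0$ for all $q\in\mathcal{C}(\Gamma)$. These relations and their
conjugates identify the limit and prove (i).

For large $n$, $S_n=\sum_lq_l\xi_n^l$ is holomorphic in $\Omega$ and smooth in $\overline\Omega$.
Using the maximum principle near $a$, we see that the $S_n$ are uniformly bounded and tend to zero
locally uniformly. In a thin strip $\{d<s\}$ we have $d\,|S_n'|\le Cs+C/n$. Consequently
$\sup_\Omega d\,|S_n'|\to0$.

Choose a point $a_i$ inside each hole. Since $e^{S_n}\to1$ locally uniformly, the periods of
$e^{S_n}dz$ tend to zero. So there are constants $\alpha_{n,i}\to0$ for which
$$
\psi_n'(z)=e^{S_n(z)}-\sum_i\frac{\alpha_{n,i}}{z-a_i},\qquad\psi_n(a)=a,
$$
defines a single-valued function. Property (iii) holds. For large $n$ we have
$0<c\le|\psi_n'|\le C$, and $\psi_n'\to1$ locally uniformly, which gives (ii). Also,
$\theta_n=\sup_\Omega d\,|\psi_n''|\to0$.

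Injectivity is obtained as in \cite{MS}. Since $\Omega$ is smooth, any $z,z'\in\Omega$ are joined by
an arc $\gamma:[0,T]\to\Omega$, parametrized by length, with $T\le C|z-z'|$ and
$d(\gamma(s))\ge\min\{s,T-s\}/C$. Then
$$
|\psi_n'(\gamma(s))-\psi_n'(\gamma(T/2))|\le C\theta_n\log\frac{T}{2\min\{s,T-s\}} .
$$
The logarithm has integral $T$ over $[0,T]$. It follows that
$|\psi_n(z)-\psi_n(z')|\ge(c-C^2\theta_n)|z-z'|$. This extends to $\overline\Omega$ by continuity,
so $\psi_n$ is an embedding for large $n$.
\end{proof}

\section{The penalized problem and its error}

Throughout, a \emph{penalty function} is a continuous nondecreasing map
$\Phi:[0,\infty)\to[0,\infty)$ such that $\Phi(0)=0$ and $\Phi(t)\ge c_0t^q$ on $[0,1]$, for some
$c_0,q>0$. We call it \emph{superexponential} if $t^{-1}\log\Phi(t)\to\infty$ as $t\to\infty$.

A pair $[\Omega,y]$ is \emph{admissible} if $\Omega\in\mathcal{O}_{k,L}$ and $y=y_\Omega+h$, where
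$h\in\mathcal{C}(\overline\Omega)$ is harmonic in $\Omega$. The penalized problem is
\begin{equation}\label{3.1}
V_\epsilon=\inf_{[\Omega,y]}J_\epsilon(\Omega,y),\qquad
J_\epsilon(\Omega,y)=J(y)+\frac1\epsilon\int_{\partial\Omega}\Phi(|y|)\,d\sigma .
\end{equation}
Taking $h=0$ shows that $V_\epsilon\le V$.

\begin{remark}\label{r:control}
Let $D$ be of class $\mathcal{C}^{1,1}$. In the control formulation, $\Omega$ is the component of
$\{g<0\}$ containing $E$, the boundary integral is computed along the Hamiltonian flow of $g$, and
\begin{equation}\label{3.2}
-\Delta y=f+g_+^2u\ \hbox{ in }D,\qquad y=0\ \hbox{ on }\partial D,
\end{equation}
as in \cite{MT2}, \cite{MT3}. If we minimize over $g$ with $\Omega\in\mathcal{O}_{k,L}$ and over $u$
with $g_+^2u\in L^2(D)$, the optimal value is $V_\epsilon$. Indeed, each state gives an admissible
pair. Conversely, the functions $h$ with polynomial boundary values are uniformly dense. For these,
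$y$ extends to an element of $H^2(D)\cap H^1_0(D)$. We choose $g$ positive outside
$\overline\Omega$ and define $u$ there by (\ref{3.2}).

In \cite{MT1} the weight is $(g+\epsilon)_+^2$. The same extension then gives $u\in L^2(D)$, so all
our lower bounds for the error in the optimal value apply to that version too. The upper bounds do
not: multiplying $g$ by a small positive constant makes this weight positive in $\overline D$, and
every element of $H^2(D)\cap H^1_0(D)$ becomes a state.
\end{remark}

For $\epsilon<\Phi(1)$, define $\rho=\rho(\epsilon)\in(0,\infty]$ by (\ref{1.5}). Fixing an
arbitrarily large $t$ in the supremum, we see that
\begin{equation}\label{3.3}
\rho(\epsilon)\log(1/\epsilon)\to\infty\quad\hbox{as }\epsilon\to0 .
\end{equation}
If $\Phi$ is superexponential, then $\rho(\epsilon)\to0$, as one sees by treating bounded and large
$t$ separately.

Let $Y$ be the Newtonian potential of $f$. It is continuous, and $y_\Omega=Y-P_\Omega[Y]$ is bounded
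by $S=2\max_{\overline D}|Y|$. Since $j$ is bounded from below, and locally bounded and Lipschitz in
its second argument, there is $M$ such that
\begin{equation}\label{3.4}
j(x,s)-j(x,s+t)\le M|t|,\qquad x\in E,\ |s|\le S,\ t\in\mathbb{R}.
\end{equation}

\begin{proposition}\label{p:upper}
Let $\Phi$ be superexponential. There are $\epsilon_0>0$, depending only on $\Phi$, and $C$,
depending only on $D,E,f,j$, such that
$$
0\le V-V_\epsilon\le C\,\big(k+\log(2+L)\big)\,\rho(\epsilon),\qquad 0<\epsilon<\epsilon_0 .
$$
The same upper bound holds for $\|y-y_\Omega\|_{L^1(E)}$ whenever $J_\epsilon(\Omega,y)\le V+1$.
\end{proposition}

\begin{proof}
Let $0<\delta<1$. We claim that, for $\epsilon$ small in terms of $\delta$ and $\Phi$,
$$
e^{(1-\delta)t/\rho}\le e^\delta+\delta\,\Phi(t)/\epsilon,\qquad t\ge0 .
$$
This is clear for $t\le\delta\rho$. For $t\ge1$, the definition of $\rho$ bounds the left-hand side
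by $e^{-\delta/\rho}\Phi(t)/\epsilon$, and $\rho\to0$. For $\delta\rho\le t\le1$, relation
(\ref{3.3}) gives
$e^{1/\rho}\le\epsilon^{-1/2}\le\delta c_0(\delta\rho)^q/\epsilon\le\delta\,\Phi(t)/\epsilon$.

If $J_\epsilon(\Omega,y_\Omega+h)\le V+1$, the penalization term is at most a constant $C_0$
depending only on $D,E,f,j$. Since $h=y$ on $\partial\Omega$, the claim yields
\begin{equation}\label{3.5}
\int_{\partial\Omega}e^{(1-\delta)|h|/\rho}\,d\sigma\le e^\delta L+\delta C_0 .
\end{equation}
Take $\delta=1/2$ and apply (\ref{2.3}) to $w=|h|/(2\rho)$:
\begin{equation}\label{3.6}
\frac{|h(x)|}{2\rho}\le\log\frac{2L+C_0}{2\pi R}+(k+1)\log\frac{R}{\dist(x,\partial\Omega)},
\qquad x\in\Omega .
\end{equation}
In $E$ we have $\dist(x,\partial\Omega)\ge\dist(x,\partial E)$, and $\log\dist(\cdot,\partial E)$ is
integrable because $E$ is Lipschitz. This bounds $\|h\|_{L^1(E)}$. Finally, (\ref{3.4}) gives
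$V\le J(y_\Omega)\le J_\epsilon(\Omega,y)+M\|h\|_{L^1(E)}$, and we take the infimum.
\end{proof}

To determine the error exactly, we introduce two hypotheses. Only the first is needed for the lower
bounds.

\medskip\noindent
\textbf{(H1)} The problem $(\mathcal{P})$ has a solution $\Omega^*$ of class $\mathcal{C}^\infty$,
with $k^*\le k$ holes, whose boundary $\Gamma$ satisfies $|\Gamma|<L$.

\medskip\noindent
\textbf{(H2)} If $U$ is any domain such that $E\subset U\subset D$, $\mathbb{R}^2\setminus U$ has at
most $k+1$ components and $J(y_U)\le V$, then $U=\Omega^*\setminus Z$ with $Z$ finite.

\medskip
Finite sets have zero capacity, so removing them does not change the state. We write $y^*,G^*,P^*$
for the objects associated with $\Omega^*$. The adjoint state
$p\in\mathcal{C}^1(\overline{\Omega^*})$ solves
$$
-\Delta p=\partial_2j(\cdot,y^*)\,\mathbf{1}_E\ \hbox{ in }\Omega^*,\qquad p=0\ \hbox{ on }\Gamma .
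$$
The constant $\Lambda$ is given by (\ref{1.6}), where the integral is understood to be zero if the
outer normal derivative $\partial_np$ vanishes identically. Otherwise $\lambda$ is uniquely
determined and $\lambda<\max|\partial_np|$, since $L>|\Gamma|$. Thus $\partial_np\not\equiv0$ implies
$\Lambda>0$.

Let $\mathcal{K}$ be the set of all functions
\begin{equation}\label{3.7}
v=P^*[\eta]+\sum_i m_iG^*(\cdot,z_i),\qquad
\int_\Gamma e^{|\eta|}d\sigma\le L,\qquad\sum_i|m_i|\le k-k^*,
\end{equation}
with finitely many $z_i\in\Omega^*\setminus E$. Let $\mathcal{K}_0\subset\mathcal{K}$ be defined by
the stronger conditions that $\eta$ is continuous, $\int_\Gamma e^{|\eta|}d\sigma<L$, $|m_i|<1$, and
the $z_i$ are at most $k-k^*$ distinct points of $\Omega^*\setminus\overline E$. Green's formula gives
\begin{equation}\label{3.8}
\ell(v):=-\int_E\partial_2j(x,y^*)\,v\,dx
=\int_\Gamma\eta\,\partial_np\,d\sigma-2\pi\sum_im_i\,p(z_i).
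\end{equation}

\begin{proposition}\label{p:dual}
Under (H1), we have $\sup_{\mathcal{K}}\ell=\sup_{\mathcal{K}_0}\ell=\Lambda$.
\end{proposition}

\begin{proof}
The two terms in (\ref{3.8}) can be maximized separately. By the maximum principle,
$|p|\le\max_{\partial E}|p|$ in $\Omega^*\setminus E$. Hence the second term is at most
$2\pi(k-k^*)\max_{\partial E}|p|$. This value is approached in $\mathcal{K}_0$ by letting the $z_i$
tend to a maximum point of $|p|$ on $\partial E$, and $m_i\to\pm1$.

For the first term, we may assume $\partial_np\not\equiv0$. The function
$s\mapsto|\partial_np|s-\lambda e^s$ attains its maximum over $s\ge0$ at
$\eta^*=\log^+(|\partial_np|/\lambda)$, and $\int_\Gamma e^{\eta^*}d\sigma=L$. Therefore
$$
\int_\Gamma\eta\,\partial_np\,d\sigma
\le\int_\Gamma\eta^*|\partial_np|\,d\sigma+\lambda\Big(\int_\Gamma e^{|\eta|}d\sigma-L\Big)
\le\int_\Gamma\eta^*|\partial_np|\,d\sigma .
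$$
The bound is approached by the continuous functions
$\eta=\theta\eta^*\operatorname{sign}\partial_np$, as $\theta\uparrow1$.
\end{proof}

\section{The leading term of the error}

We show that each $v\in\mathcal{K}_0$ can be added to $y^*$, with amplitude almost
$\rho(\epsilon)$, at a negligible penalty. Conversely, the rescaled errors of the state have all
their limits in $\mathcal{K}$.

\subsection{Lower bounds}

\begin{proposition}\label{p:construct}
Assume (H1) and let $v\in\mathcal{K}_0$. There are $b_0,t_0>0$, independent of $\Phi$ and
$\epsilon$, such that
\begin{equation}\label{4.1}
V_\epsilon\le J\Big(y^*+\frac tb\,v\Big)+(L+2\pi k)\,e^{-b}\,\frac{\Phi(t)}{\epsilon},
\qquad b\ge b_0,\ t\ge t_0 .
\end{equation}
\end{proposition}

\begin{proof}
We construct states whose traces are bounded by $t$ and vanish outside a set of length $O(e^{-b})$.
Write $v$ as in (\ref{3.7}) and fix $\delta>0$ with
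$L_1=e^{3\delta}\int_\Gamma e^{|\eta|}d\sigma<L$. Take $b_0\ge\max|\eta|+2\delta$ so large that, for
$b\ge b_0$, we have $L_1+2\pi ke^{-b}<L$ and the closed disks $B_i=\overline B(z_i,e^{-b})$ are
disjoint and contained in $\Omega^*\setminus\overline E$. Since $|m_i|<1$, by increasing $b_0$ and
choosing $t_0$ large we also obtain
\begin{equation}\label{4.2}
\Big|y^*+\frac tb\,v\Big|\le S+t\Big(|m_i|+\frac Cb\Big)<t\quad\hbox{on }\partial B_i .
\end{equation}
From now on $b$ and $t$ are fixed.

For $z\in\Gamma$, $\xi=e^{\mathrm{i}\pi\tau}$, $|\tau|\le1$, and $r=1,2$, let $\beta_r(z,\xi)$ be
equal to $1$ if $b|\tau|\le|\eta(z)|+(r-1)\delta$, equal to $0$ if $b|\tau|\ge|\eta(z)|+r\delta$,
and affine in $|\tau|$ in between. Its mean in $\xi$ is $(|\eta(z)|+(r-\frac12)\delta)/b$. Put
$$
\chi=\frac{\eta\,\beta_1}{|\eta|+\delta/2},\qquad Q=|\eta|+\frac32\delta-b\,\beta_2 .
$$
Then $|\chi|\le1$, the mean of $\chi$ is $\eta/b$, and the mean of $Q$ is zero. Apply Proposition
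\ref{p:deform} in $\Omega^*$. As $\beta_2=1$ on the support of $\chi$, we have
\begin{equation}\label{4.3}
\widetilde Q\le|\eta|+3\delta\ \hbox{ on }\Gamma\times\mathbb{T},\qquad
\widetilde Q\le|\eta|+3\delta-b\ \hbox{ on }\operatorname{supp}\chi .
\end{equation}
Extend $\chi$ by $\chi(z,s\xi)=s\chi(z,\xi)$, $0\le s\le1$, and set $\chi_n(z)=\chi(z,\xi_n(z))$.
By (i), $\chi_n\to\eta/b$ weakly in $L^2(\Gamma)$. By (i), (iii) and (\ref{4.3}),
\begin{equation}\label{4.4}
\limsup_n\int_\Gamma|\psi_n'|\,d\sigma\le L_1,\qquad
\limsup_n\int_{\{\chi_n\ne0\}}|\psi_n'|\,d\sigma\le L_1e^{-b}.
\end{equation}
For the second inequality we used that the measure of a closed set is upper semicontinuous under
weak convergence.

Define $\Omega_n=\psi_n(\Omega^*\setminus\bigcup_iB_i)$. It is smooth and has at most $k$ holes.
By (ii) and Rouch\'e's theorem, $E\subset\subset\Omega_n\subset\subset D$ for large $n$. The length of
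$\psi_n(\partial B_i)$ tends to $2\pi e^{-b}$, so (\ref{4.4}) gives $\Omega_n\in\mathcal{O}_{k,L}$
for large $n$. Let
$$
y_n=Y+v_n\circ\psi_n^{-1},\qquad
v_n=P^*[\,t\chi_n-Y\circ\psi_n\,]+\frac tb\sum_im_iG^*(\cdot,z_i).
$$
Conformal maps preserve harmonic functions, so $[\Omega_n,y_n]$ is admissible. Moreover,
$y_n\circ\psi_n=t\chi_n$ on $\Gamma$, and
$$
y_n\circ\psi_n\to y^*+\frac tb\,v\quad\hbox{locally uniformly in }\Omega^*\setminus\{z_i\}_i .
$$
Together with (ii), this gives $J(y_n)\to J(y^*+tv/b)$. Together with (\ref{4.2}), it gives
$|y_n|\le t$ on all of $\partial\Omega_n$ for large $n$. By (\ref{4.4}), the part of
$\partial\Omega_n$ where $y_n\neq0$ has length at most $(L+2\pi k)e^{-b}$ for large $n$. Letting
$n\to\infty$ in $V_\epsilon\le J_\epsilon(\Omega_n,y_n)$, we get (\ref{4.1}).
\end{proof}

\begin{corollary}\label{c:lower}
Assume (H1).

(a) If $\Phi$ is superexponential, then
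$\liminf_{\epsilon\to0}(V-V_\epsilon)/\rho(\epsilon)\ge\Lambda$.

(b) If $\Phi$ is not superexponential and $\Lambda>0$, then $\inf_{\epsilon>0}(V-V_\epsilon)>0$.

\noindent
Thus, if $\Lambda>0$, relation (\ref{1.4}) holds for every penalty function, and $V_\epsilon\to V$ if
and only if $\Phi$ is superexponential.
\end{corollary}

\begin{proof}
Each $v\in\mathcal{K}_0$ is bounded in $E$, so $J(y^*+sv)=V-s\,\ell(v)+o(s)$ as $s\to0$.

(a) Fix $v\in\mathcal{K}_0$ and $0<\delta<1$. Choose $t=t(\epsilon)\ge1$ such that
$t\ge(1-\delta)\rho A$, where $A=\log(\Phi(t)/\epsilon)$. Since $A\ge\log(\Phi(1)/\epsilon)$,
relation (\ref{3.3}) shows that $t\to\infty$. Put $b=t/((1-\delta)^2\rho)$. Then
$b\ge(1+\delta)A\to\infty$ and
$$
e^{-b}\Phi(t)/\epsilon\le e^{-\delta A}=O(\epsilon^\delta)=o(\rho).
$$
By (\ref{4.1}), $V-V_\epsilon\ge(1-\delta)^2\rho\,\ell(v)-o(\rho)$. We conclude by Proposition
\ref{p:dual}.

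(b) There are $K>0$ and $t_n\to\infty$ with $\Phi(t_n)\le e^{Kt_n}$. Choose $v\in\mathcal{K}_0$ with
$\ell(v)>0$, and then $0<s<1/K$ with $J(y^*+sv)<V$. Taking $t=t_n$, $b=t_n/s$ in (\ref{4.1}) and
letting $n\to\infty$, we get $V_\epsilon\le J(y^*+sv)$ for every $\epsilon$.

The last assertion follows from (a), (b), (\ref{3.3}) and Proposition \ref{p:upper}.
\end{proof}

\begin{remark}
The logarithm in (\ref{1.4}) is optimal. Suppose that $\Phi(1)\ge1$ and that $t^{-1}\log\Phi(t)$
increases to infinity on $[1,\infty)$. If $\Phi(T)=1/\epsilon$, splitting the supremum at $T$ gives
$\rho(\epsilon)\le T/\log(1/\epsilon)$. By the choice of $\Phi$, $T$ can be made to tend to infinity
arbitrarily slowly.
\end{remark}

\begin{remark}
Letting $\Phi$ depend on $\epsilon$ does not remove the difficulty. Fix $v\in\mathcal{K}_0$ with
$\ell(v)>0$ and suppose that $V-V_\epsilon\le\delta$, with $\delta$ small. For $t=t_0$ and
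$b=t_0\ell(v)/(4\delta)$ we have $J(y^*+tv/b)\le V-2\delta$. Then (\ref{4.1}) forces
$\Phi(t_0)/\epsilon\ge e^{c/\delta}$, where $c>0$ does not depend on $\Phi,\epsilon,\delta$. An
accuracy $\delta$ therefore requires exponentially large penalties at a fixed value of the state.
\end{remark}

\subsection{Limits of the rescaled errors}

\begin{proposition}\label{p:compact}
Assume (H1), (H2) and let $\Phi$ be superexponential. Let $\epsilon_n\to0$,
$\rho_n=\rho(\epsilon_n)$, and let $[\Omega_n,y_n]$, $y_n=y_{\Omega_n}+h_n$, be admissible pairs with
$\limsup J_{\epsilon_n}(\Omega_n,y_n)\le V$. There are a finite set $Z\subset\Omega^*\setminus E$
and $v\in\mathcal{K}$ such that, on a subsequence, $\Omega_n$ has at least $k^*$ holes, each compact
subset of $U=\Omega^*\setminus Z$ is eventually contained in $\Omega_n$, $h_n/\rho_n\to v$ locally
uniformly in $U$, and
\begin{equation}\label{4.5}
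\limsup_n\frac{V-J_{\epsilon_n}(\Omega_n,y_n)}{\rho_n}\le\ell(v).
\end{equation}
\end{proposition}

\begin{proof}
We pass to subsequences without changing the notation.

\emph{Step 1: the domains.} Apply Proposition \ref{p:sverak} in a disk $B\supset\overline D$. Then
$E\subset U'\subset D$. Let $U$ be the component of $U'$ containing $E$. The closure of any other
component meets $\overline B\setminus U'$, so the complement of $U$ has at most $k+1$ components. By
(\ref{3.4}) and Proposition \ref{p:upper}, $J(y_U)=\lim J(y_{\Omega_n})\le V$. Hence
$U=\Omega^*\setminus Z$ by (H2), and $y_{\Omega_n}\to y^*$ a.e.\ in $E$. The Hausdorff convergence
implies that compact subsets of $U$ are eventually contained in $\Omega_n$.

\emph{Step 2: the Green functions.} Write $G_n=G_{\Omega_n}$ and fix $x\in U$. For small $r$ and
large $n$, the solution in $\Omega_n$ with right-hand side $2r^{-2}\mathbf{1}_{B(x,r)}$ differs from
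$G_n(\cdot,x)$ by a function independent of the domain, by the mean value property. Since
$H^1_0(U)=H^1_0(\Omega^*)$, Proposition \ref{p:sverak} gives $G_n(\cdot,x)-G^*(\cdot,x)\to0$ in
$L^2(B)$. By harmonicity, this also holds in $\mathcal{C}^1_{loc}(U)$. The function $G_n(\cdot,x)$ is
subharmonic in $\mathbb{C}\setminus\{x\}$, and $G^*(\cdot,x)$ is continuous there. Taking means over
small disks, we infer
\begin{equation}\label{4.6}
\limsup_nG_n(c_n,x)\le G^*(c,x)\quad\hbox{whenever }c_n\to c\ne x .
\end{equation}

\emph{Step 3: the critical points.} For $z\in Z$, the map $a\mapsto\partial_zG^*(z,a)$ is real
analytic in $\Omega^*\setminus\{z\}$ and unbounded near $z$, so its zero set has measure zero. We
can thus fix $a\in E$ such that all $k^*$ critical points of $G^*(\cdot,a)$ lie in $U$. Let
$\kappa_n,\kappa^*$ be given by (\ref{2.1}) for this $a$.

Apply Hurwitz's theorem to $(z-a)\partial_zG_n(z,a)$ in $U$. Exactly $k^*$ critical points of
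$G_n(\cdot,a)$ converge to those of $G^*(\cdot,a)$. In particular, $\Omega_n$ has at least $k^*$
holes. The other critical points, at most $k-k^*$ in number, converge to points outside $U$. Let
$N_z$ of them converge to $z\in Z$, so that $\sum_{z\in Z}N_z\le k-k^*$. Limit points outside
$\Omega^*$ contribute zero in (\ref{4.6}). Therefore, except at finitely many points of $U$,
\begin{equation}\label{4.7}
\limsup_n\kappa_n\le\kappa^*+\sum_{z\in Z}N_zG^*(\cdot,z).
\end{equation}

\emph{Step 4: the limit belongs to $\mathcal{K}$.} By (\ref{3.6}), $h_n/\rho_n$ converges locally
uniformly in $U$ to a harmonic function $v$. By (\ref{3.5}), if $\delta_n\to0$ slowly enough, the
subharmonic functions $w_n=(1-\delta_n)|h_n|/\rho_n$ satisfy
$\int_{\partial\Omega_n}e^{w_n}d\sigma\le L+o(1)$. Let $H_n$ be given by (\ref{2.2}). By Harnack's
inequality, $H_n$ converges locally uniformly in $U$ to a harmonic function $H\ge0$ with
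$H(a)\le L/(2\pi)$. From (\ref{4.7}) and continuity, we get
\begin{equation}\label{4.8}
e^{|v|}\le H\exp\Big(\kappa^*+\sum_{z\in Z}N_zG^*(\cdot,z)\Big)\quad\hbox{in }U.
\end{equation}

B\^ocher's theorem gives $H=H_0+\sum_{z\in Z}\alpha_zG^*(\cdot,z)$, with $\alpha_z\ge0$ and $H_0$
harmonic in $\Omega^*$. In particular, $H_0(a)\le L/(2\pi)$. Since $H$ grows at most logarithmically,
(\ref{4.8}) shows that $|v|\le(N_z+o(1))G^*(\cdot,z)$ near $z\in Z$. Applying B\^ocher's theorem to
$v+(N_z+1)G^*(\cdot,z)$, we obtain
$$
v=v_0+\sum_{z\in Z}m_zG^*(\cdot,z),\qquad|m_z|\le N_z,
$$
with $v_0$ harmonic in $\Omega^*$.

The Green functions vanish on $\Gamma$. So, for each $\delta>0$, (\ref{4.8}) gives
$e^{|v_0|-\kappa^*}\le(1+\delta)(H_0+\delta)$ near $\Gamma$. The left-hand side is subharmonic, hence
this holds in all of $\Omega^*$, and $e^{|v_0|-\kappa^*}\le H_0$. As $\kappa^*$ is bounded, $v_0^2$
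has a harmonic majorant. By Fatou's theorem, $v_0=P^*[\eta]$, where $\eta$ is its nontangential
limit, and
$$
\frac1{2\pi}\int_\Gamma e^{|\eta|}d\sigma=P^*[e^{|\eta|-\kappa^*}](a)\le H_0(a)\le\frac L{2\pi}.
$$
Thus $v\in\mathcal{K}$.

\emph{Step 5: the cost.} We have
$$
\frac{V-J_{\epsilon_n}(\Omega_n,y_n)}{\rho_n}\le
\int_E\frac{j(x,y_{\Omega_n})-j(x,y_{\Omega_n}+h_n)}{\rho_n}\,dx .
$$
The integrand tends to $-\partial_2j(x,y^*)v$ a.e. By (\ref{3.4}) and (\ref{3.6}), it is bounded from
above by a fixed integrable function. Fatou's lemma gives (\ref{4.5}).
\end{proof}

\subsection{The optimal value and the topology}

We can now prove the main result.

\begin{proposition}\label{p:main}
Assume (H1), (H2) and let $\Phi$ be superexponential. Then
$$
\lim_{\epsilon\to0}\frac{V-V_\epsilon}{\rho(\epsilon)}=\Lambda .
$$
\end{proposition}

\begin{proof}
The lower bound is Corollary \ref{c:lower}(a). Take $\epsilon_n\to0$ realizing the upper limit, and
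pairs with $J_{\epsilon_n}(\Omega_n,y_n)\le V_{\epsilon_n}+\rho_n^2$. By (\ref{4.5}) and Proposition
\ref{p:dual}, the upper limit is at most $\ell(v)\le\Lambda$.
\end{proof}

A family of admissible pairs is called \emph{almost optimal} if
$J_\epsilon(\Omega_\epsilon,y_\epsilon)=V_\epsilon+o(\rho(\epsilon))$. By (\ref{3.3}), it is enough to
solve (\ref{3.1}) with accuracy $O(1/\log(1/\epsilon))$.

\begin{corollary}\label{c:holes}
Assume (H1), (H2), $\partial_np\not\equiv0$, and let $\Phi$ be superexponential. For any almost
optimal family, $\Omega_\epsilon$ has exactly $k$ holes when $\epsilon$ is small, and
$|\partial\Omega_\epsilon|\to L$. Moreover, $\|y_\epsilon-y_{\Omega_\epsilon}\|_{L^1(E)}$ is of exact
order $\rho(\epsilon)$.
\end{corollary}

\begin{proof}
We have $\max_{\partial E}|p|>0$, since otherwise $p=0$ in $\Omega^*\setminus E$. Also, $\lambda$
decreases strictly with $L$. Hence $\Lambda=\Lambda(k,L)$ is strictly increasing in each argument.
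If $k^*\le k'\le k$ and $|\Gamma|<L'\le L$, then (H1) and (H2) hold for $\mathcal{O}_{k',L'}$, with
the same $V$ and $\Omega^*$. Suppose that $\Omega_\epsilon\in\mathcal{O}_{k',L'}$ along a sequence
$\epsilon\to0$. Proposition \ref{p:main}, applied to both families, gives
$\Lambda(k,L)\le\Lambda(k',L')$. Thus $k'=k$ and $L'=L$. Since $\Omega_\epsilon$ eventually has at
least $k^*$ holes, by Proposition \ref{p:compact}, the first two assertions follow.

The upper bound for the state is in Proposition \ref{p:upper}. The lower bound follows from
(\ref{3.4}), which gives
$M\|y_\epsilon-y_{\Omega_\epsilon}\|_{L^1(E)}\ge V-J_\epsilon(\Omega_\epsilon,y_\epsilon)
=(\Lambda+o(1))\rho$.
\end{proof}

\begin{remark}
These results are compatible with \cite[Prop.~3.1]{MT1}. If $\Phi(t)\ge t^2$, the pairs in Corollary
\ref{c:holes} satisfy $\|y_\epsilon\|_{L^2(\partial\Omega_\epsilon)}=O(\epsilon^{1/2})$, while their
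interior error is logarithmic. The curvature of the domains in Proposition \ref{p:construct} is not
controlled. We make no claim about families with uniformly bounded curvature, or about the discrete
problem on a fixed mesh.
\end{remark}

\section{Examples}

\textbf{Example 1.}

Let $\Omega^*$ be any $\mathcal{C}^\infty$ domain with $E\subset\subset\Omega^*\subset\subset D$, and
let $k\ge k^*$, $L>|\Gamma|$. Choose $g\in\mathcal{C}^\infty(\mathbb{R}^2)$, negative in $\Omega^*$
and positive outside $\overline{\Omega^*}$, and put
\begin{equation}\label{5.1}
f=-\Delta(g^2)-g_+,\qquad j(x,y)=\big(y-g(x)^2-1\big)^2 .
\end{equation}
Then $y^*=g^2$ and $J(y^*)=|E|$, the area of $E$. For any domain $U$ with $E\subset U\subset D$,
$$
g^2-y_U=P_U[g^2]+w_U,
$$
where $P_U[g^2]$ is the variational harmonic extension and $w_U\in H^1_0(U)$ solves
$-\Delta w_U=g_+$. Both terms are nonnegative, so
\begin{equation}\label{5.2}
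J(y_U)\ge|E|+2\int_E\big(P_U[g^2]+w_U\big)\,dx .
\end{equation}
This proves (H1), with $V=|E|$.

If $J(y_U)\le V$, both terms vanish in $U$, by the strong maximum principle. From $w_U=0$ we get
$U\subset\Omega^*$. From $P_U[g^2]=0$ we get $g=0$ at every regular point of $\partial U$. If the
complement of $U$ has finitely many components, only those reduced to a point can give irregular
boundary points. So $Z=\partial U\cap\Omega^*$ is finite, and $U=\Omega^*\setminus Z$ by
connectedness. This is (H2). Finally, $\Delta p=2\cdot\mathbf{1}_E$, and $\partial_np>0$ by Hopf's
lemma. All the hypotheses on $(\mathcal{P})$ made in Section 4 are satisfied.

For the quadratic penalty, take for $v\in\mathcal{K}_0$ a small positive constant, and $b=vt$ in
(\ref{4.1}). Since $J(y^*+1)=0$, letting $t\to\infty$ gives $V_\epsilon=0$ for every $\epsilon$.
This happens even if $k=k^*$ and $L$ is arbitrarily close to $|\Gamma|$.

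\medskip
\textbf{Example 2.}

In (\ref{5.1}), take $D=B(0,3)$, $E=B(0,1/2)$, $g(x)=|x|^2-1$ and $L>2\pi$. The solution is the unit
disk, $V=\pi/4$, and $p(x)=\frac14\log|x|$ for $1/2\le|x|\le1$. Hence
$$
\Lambda=\frac\pi2\Big(k\log2+\log\frac L{2\pi}\Big).
$$
In particular, the factor $k+\log(2+L)$ in Proposition \ref{p:upper} has the right order in both
$k$ and $L$.

Choose $\Phi(t)=e^{t^2}-1$. For $t\ge1$ we have $\log\Phi(t)=t^2+O(1)$, so
$\rho(\epsilon)\sim\frac12(\log(1/\epsilon))^{-1/2}$ and
$$
V-V_\epsilon\sim\frac{\pi}{4}\,\frac{k\log2+\log(L/2\pi)}{\sqrt{\log(1/\epsilon)}} .
$$

In the numerical tests of \cite{MT1}, the penalized domain is assessed by solving
(\ref{1.2})--(\ref{1.3}) in it and evaluating the original cost. This step does not restore a power
of $\epsilon$.

\begin{proposition}
In Example 2, with $k\ge1$ and $\Phi(t)=e^{t^2}-1$, every almost optimal family satisfies
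$$
\liminf_{\epsilon\to0}\ \big(J(y_{\Omega_\epsilon})-V\big)\log(1/\epsilon)>0 .
$$
\end{proposition}

\begin{proof}
Suppose that the product tends to zero along a sequence $\epsilon_n\to0$. We use the notation and
the subsequence of Proposition \ref{p:compact}, and write $P_n=P_{\Omega_n}$. By (\ref{5.2}) and the
mean value property, $P_n[g^2](0)=o(\rho_n^2)$. On the other hand,
$\int_{\partial\Omega_n}e^{h_n^2}d\sigma\le L+C_0\epsilon_n$, so (\ref{2.3}) gives
$P_n[h_n^2](0)\le C$.

Let $\chi$ be continuous, $0\le\chi\le1$, equal to $1$ in $B(0,3/4)$ and to $0$ outside $B(0,7/8)$.
Then $\chi\le C|g|$, and the Cauchy--Schwarz inequality yields $P_n[\chi|h_n|](0)=o(\rho_n)$. By
Harnack's inequality, the same holds locally uniformly in $U$. Consequently,
$$
v_n=\rho_n^{-1}P_n[(1-\chi)h_n]\to v\quad\hbox{locally uniformly in }U.
$$
The function $|v_n|$, extended by zero, is subharmonic in $B(0,3/4)$. The maximum principle in small
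disks shows that $v$ is bounded near each point of $Z\cap B(0,3/4)$. So all the singularities of $v$
lie where $|p|\le\frac14\log(4/3)$. Estimating (\ref{3.8}) as in Proposition \ref{p:dual}, we get
$$
\ell(v)\le\frac\pi2\Big(k\log\frac43+\log\frac L{2\pi}\Big)<\Lambda .
$$
But (\ref{4.5}), almost optimality and Proposition \ref{p:main} give $\ell(v)\ge\Lambda$, a
contradiction.
\end{proof}

\end{document}
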